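# ChainQ: Optimal Weight Quantization with Free Entropy and Householder Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Post-training quantizers such as QuIP# rotate a weight matrix on both sides and then treat its entries as independent Gaussians. The known information-theoretic limits are computed in the same model. We determine the limit for arbitrary weights, and attain it with a format, ChainQ, whose matrix-vector product costs twice the multiply-adds of a dense one. First, at high rate, the optimal number of bits per weight is the Gaussian waterfilling rate plus the *free entropy* of the singular values. This correction is negative unless the spectrum is Marchenko–Pastur, and it can be arbitrarily large. Second, a deterministic cubic-time encoder with one fixed lookup table attains this rate. Third, with a shared random table the format is optimal at every rate. The optimal low-rate encoder is not efficient, but a polynomial-time one already improves on the known random-coding bound.

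## 1 Introduction

Weight-only quantization stores a linear layer $W\in\mathbb R^{m\times n}$ in few bits while keeping its output error small and its matrix-vector product cheap. QuIP# (Tseng et al., 2024) set the usual design: rotate $W$ at random on both sides, observe that the entries now look Gaussian, and round them adaptively to a codebook suited to that shape. Later work found the limit for Gaussian weights. For unit variance, proxy Hessian $H$ and small loss $D$ per weight, it is the waterfilling rate

$$\tfrac12\log\frac{\det(H)^{1/n}}{D}\quad\text{bits per weight}.\tag{1}$$

A rotation can make small blocks of entries look Gaussian, but it does not change the singular values. We ask how many bits a *given* layer needs once it has been rotated, and whether that number is compatible with fast inference.

Let $\mu$ be the distribution of the normalized singular values. We show that the high-rate answer is

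$$\tfrac12\log\frac{\det(H)^{1/n}}{D}+\chi(\mu),\tag{2}$$

where $\chi$ is a normalized free entropy. For square layers,
$$\chi(\mu)=\tfrac12\iint\log|x^2-y^2|\,d\mu(x)\,d\mu(y)+\tfrac14\log e .$$
Exponentially distributed singular values give a saving of $0.25$ bit, more than twice the granular gain of the $E_8$ lattice. Singular values spread uniformly within 10% of their mean give about $1.4$ bits, although such a matrix has no useful low-rank approximation.

To collect this saving, ChainQ stores the $mn$ coordinates of the vectors that arise in Golub–Kahan bidiagonalization, in place of the $mn$ entries. Each vector is quantized before it defines the next change of basis, so the errors add exactly. A Vandermonde identity then turns the total code length into (2).

**In summary**, we prove the following.

1. No format can beat (2) at high rate on a randomly rotated layer, even one designed for that layer before the rotation (Theorem 3.4).
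2. A deterministic rounding algorithm attains (2) with a table independent of the layer's size and of the rate (Theorem 4.2 and Corollary 4.3).
3. With a shared random table, the format is optimal at every rate (Theorem 5.2). For $H=I$ and weights with a Gaussian component, (2) is exact at finite rates (Theorem 5.3). For $H=I$ and any bounded spectrum other than Marchenko–Pastur, a polynomial-time encoder beats the Gaussian Shannon bound at every rate (Theorem 5.4).

**Algorithm 1: ChainLDLQ** (notation from Section 4)

For each block $b=1,\dots,B$:

1. Among matrices consistent with the blocks already stored, minimize the loss over everything except block $b$. Write the result as $\text{const}+(z-x_b)^TK_b(z-x_b)$.
2. Use the table to store a point $z_b$ with $(z_b-x_b)^TK_b(z_b-x_b)\le d_bD$.

**Algorithm 2: ChainQ inference**

Return $\mathtt{Mul}(1,x)$ if $m\ge n$ and $\mathtt{MulT}(1,x)$ otherwise, where
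$$\mathtt{Mul}(k,x)=x_1y_k+Q(y_k)\,\mathtt{MulT}(k+1,x_{2:}),$$
$$\mathtt{MulT}(k,x)=\big(y_k^Tx,\ \mathtt{Mul}(k+1,Q(y_k)x)\big).$$
The recursive term is omitted for the last stored vector $y_k$.

## 2 Background / Related Work

### 2.1 Proxy Loss and Adaptive Rounding

We use the standard objective
$$\ell(\hat W)=\operatorname{tr}\big((\hat W-W)H(\hat W-W)^T\big).$$
OPTQ (Frantar et al., 2023) and LDLQ (Chee et al., 2023) round coordinates in turn and re-optimize the remaining ones. QuIP# extends this to blocks and uses residual quantization to reuse a small table. We keep both ideas, but let the coordinate system depend on earlier rounding decisions.

### 2.2 Incoherence Processing and the Gaussian Model

Ben-Basat et al. (2026) prove that repeated randomized Hadamard transforms make fixed-size blocks Gaussian. Ordentlich & Polyanskiy (2026) develop the theory for Gaussian weights. WaterSIC (Lifar et al., 2026) allocates rate according to the Cholesky pivots, as we also do, and comes within $0.255$ bit of (1). Birnick & Saab (2026) extend it to Kronecker-factored Hessians. Harbuzova et al. (2026) show nonconstructively that one codebook is within $0.11$ bit of waterfilling for all Hessians. The lower bounds in these works assume independent Gaussian weights.

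### 2.3 Spectral Structure and Factored Formats

Trained weights often have spectra that differ from Marchenko–Pastur (Martin & Mahoney, 2021). Low-rank corrections such as CALDERA (Saha et al., 2024) exploit the largest singular values. Quantizing a matrix with orthonormal columns through successive Householder reflections is known in wireless feedback (Li & Lin, 2005).

### 2.4 Free Entropy and One-Shot Coding

Free entropy and its interpretation as a matrix volume are due to Voiculescu (1993, 1994). Benaych-Georges (2009a) treats rectangular matrices, and Hayden et al. (2026) relate free entropy to quantum compression. The Vandermonde identity we use is classical and underlies the matrix models of Dumitriu & Edelman (2002).

Small-ball converses are standard in lossy coding (Kostina & Verdú, 2012). Section 5 uses the sampling lemma of Li & El Gamal (2018). Coding a sample of the weights block by block goes back to Havasi et al. (2019).

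## 3 The Limit of Quantization after Incoherence Processing

Write $N=mn$, $r=\min(m,n)$ and $M=\max(m,n)\ge2$. Logarithms are binary, norms are Euclidean or Frobenius, and $O(\cdot)$ hides absolute constants unless subscripted. Running times count real arithmetic operations. The matrices $U,V$ are independent Haar orthogonal matrices, and $G$ has independent standard Gaussian entries.

Unless stated otherwise, $\|W\|^2=N$ and $\operatorname{tr}H=n$, and $H\succ0$ has condition number at most $\kappa$. For a target loss $ND$, put
$$\delta=\sqrt{D/\lambda_{\min}(H)}.$$
Then $\ell(\hat W)\le ND$ implies $\|\hat W-W\|\le\delta\sqrt N$.

Ideal incoherence processing replaces $(W,H)$ by $(UWV^T,VHV^T)$. A codeword $A$ has loss $\ell(U^TAV)$ on the rotated layer.

**Definition 3.1.** The *optimal rate* of the layer is
$$R^*(D)=-\frac1N\log\sup_A p(A),\qquad p(A)=\mathbf P\big[\ell(U^TAV)\le ND\big].$$

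**Lemma 3.2.** *Fix a prefix-free decoder from bit strings to matrices. It may depend on $W$ and $H$, but not on $U,V$. With probability at least $1-2^{-k}$, every string that achieves loss at most $ND$ on the rotated layer has length greater than $NR^*(D)-k$.*

Indeed, there are at most $2^{NR^*-k}$ shorter strings, and each succeeds with probability at most $2^{-NR^*}$. The lemma covers learned codebooks, learned rotations, low-rank factors and entropy coding, provided everything that depends on the rotated layer is counted in the string. Theorem 5.2 shows that $R^*$ is achievable.

**Definition 3.3.** Let $Y\in\mathbb R^{m\times n}$ have singular values $\sigma_1\ge\dots\ge\sigma_r$, and put $s_i=\sigma_i/\sqrt M$. The $N-r$ *gaps* of $Y$ are the numbers $s_i-s_j$ and $s_i+s_j$ for $i<j$, together with $M-r$ copies of each $s_i$.

Let $N_1,\dots,N_{2r-1}$ be given by $N_{2i-1}=M-i+1$ and $N_{2i}=r-i$. These sum to $N$. Define
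$$\chi_\tau(Y)=c_{m,n}+\frac1N\sum_{\text{gaps }u}\log\max(u,\tau),\qquad c_{m,n}=\frac1{2N}\sum_kN_k\log\frac M{N_k}.$$
The *free entropy* is $\chi=\chi_0$. Let $\omega_\tau(Y)$ be the number of gaps below $\tau$, divided by $N$.

The limiting form, for $r/M\to\gamma\in(0,1]$ and a distribution $\mu$ of the $s_i$, is
$$\chi(\mu)=\frac\gamma2\iint\log|x^2-y^2|\,d\mu\,d\mu+(1-\gamma)\int\log x\,d\mu+c_\gamma,$$
$$c_\gamma=\frac{\log e}4-\frac\gamma4\log\gamma+\frac{(1-\gamma)^2}{4\gamma}\log(1-\gamma).$$
Terms with a factor $1-\gamma$ are omitted when $\gamma=1$. Among distributions with second moment one, $\chi(\mu)\le0$. Equality holds only for the Marchenko–Pastur singular value law, which is the law of a Gaussian matrix (Hiai & Petz, 2000).

**Theorem 3.4.** *If $\delta\le1/2$ and $\delta\le\tau\le1$, then*
$$R^*(D)\ge\tfrac12\log\frac{\det(H)^{1/n}}D+\chi_\tau(W)-O\!\left(\Big(\omega_\tau(W)+\frac\delta\tau\Big)\log\frac\kappa\delta+\frac{\log(M\kappa/\delta)}M\right).$$

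The eigenvectors of $H$ may be related to the singular vectors of $W$ in any way. Proofs are in the appendices.

## 4 ChainLDLQ with a Fixed Codebook

### 4.1 Householder Chains

Let $Q(y)$ be the Householder reflection taking $y$ to $\|y\|e_1$, or the identity if these vectors coincide. Given $Y\in\mathbb R^{m\times n}$, let $Y_1=Y$ if $m\ge n$ and $Y_1=Y^T$ otherwise. Define $y_k$ and $Y_{k+1}$ by
$$Y_k=\big[\,y_k,\ \ Q(y_k)Y_{k+1}^T\,\big].\tag{3}$$
Each step removes the first column, reflects the rest, and transposes. This is the procedure of Golub & Kahan (1965), and $y_k\in\mathbb R^{N_k}$. We call $y_1,\dots,y_{2r-1}$ the *chain* of $Y$.

Algorithm 2 evaluates (3). With the norms $\|y_k\|$ precomputed, each $y_k$ is used in one inner product and one vector update. The total is $2N+O(r)$ multiply-adds, and the dense matrix is never formed.

Fix a block size $g\ge2$ and cut each $y_k$ into blocks of length $g$, the last possibly shorter. List the blocks in order as $z_1,\dots,z_B$, with lengths $d_b$. Then $N/g\le B\le N/g+2r$.

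**Lemma 4.1.**

*(a) The map from $Y$ to its chain is a bijection that preserves norm and Lebesgue measure. The matrices with given $z_1,\dots,z_{b-1}$ form an affine space $\mathcal A_b$, on which $z_b$ is part of an orthonormal coordinate system. The remaining blocks parametrize $\mathcal A_b$ and preserve its Lebesgue measure.*

*(b) For every $\theta\ge0$ there is a matrix $Y^\theta$ with $\|\sigma(Y^\theta)-\sigma(Y)\|\le\theta\sqrt N$ and*
$$\frac1N\sum_bd_b\log\Big(\frac{\|z_b\|}{\sqrt{d_b}}+\theta\Big)\le\chi(Y^\theta)+\frac1{2M}\log\frac{\|Y^\theta\|^2}N .$$

The left side of (b) is the part of the rate that a ball-shaped codebook spends on the size of the blocks. In chain coordinates, the free entropy controls it.

### 4.2 Adaptive Rounding along the Chain

By Lemma 4.1(a), each step of Algorithm 1 minimizes a quadratic over an affine space. Each block is stored as a scale index and a short list of table indices.

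**Theorem 4.2.** *For every $g$ and $\kappa$ there is a table of size $(g\kappa)^{O(g)}$ with the following property. For all $m,n,W,H,D$ with $\delta\le1$, ChainLDLQ deterministically returns $\hat W$ with $\ell(\hat W)\le ND$. For every $\tau>0$, its number of bits per weight is at most*
$$\tfrac12\log\frac{\det(H)^{1/n}}D+\chi_\tau(W)+O\!\left(\frac\delta\tau+\Big(\frac1g+\frac1M\Big)\log\frac{g\kappa}\delta\right).$$
*Encoding takes $O(mn^2+n^3)+(g\kappa)^{O(g)}N\log(2/\delta)$ operations. The decoder knows only the table, the dimensions and the step size $\delta$. It recovers the chain in $O(1+\log(1/\delta)/\log g)$ operations per weight.*

**Corollary 4.3.** *Consider layers with $\kappa$ fixed, $M\to\infty$ and $r/M\to\gamma\in(0,1]$. Suppose the empirical law of the $s_i$ converges weakly to $\mu$, with $\chi(\mu)>-\infty$. Then both $R^*(D)$ and the rate of ChainLDLQ equal*
$$\tfrac12\log\frac{\det(H)^{1/n}}D+\chi(\mu)+o(1)$$
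*as $M\to\infty$, then $g\to\infty$, then $\delta\to0$. For ChainLDLQ, the upper bound holds for every rotation of the layer and the lower bound for all but a vanishing fraction.*

## 5 Scaling to Low Bitrates

When $\delta$ is not small, quantization changes the spectrum, and the encoder should choose how it changes. We therefore let it prescribe the distribution of $\hat W$.

In this section the encoder and decoder share a table of independent points $t_{b,i}$, uniform in the unit ball of $\mathbb R^{d_b}$. The table does not depend on $W$ or $H$. Each block is decoded as one scaled table entry, after which Algorithm 2 applies. We write $h$ for differential entropy.

**Theorem 5.1.** *Let $Y=X+\beta G$, where $X$ is any random matrix independent of $G$, $\mathbf E\|Y\|^2\le L^2N$, and $0<\beta\le1\le L$. There is a ChainQ encoder whose output has exactly the law of $Y$ and whose expected number of bits per weight is at most*
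$$\mathbf E\chi(Y)+\tfrac12\log(2\pi e)-\frac{h(Y)}N+O\!\left(\Big(\frac1g+\frac1M\Big)\log\frac{gL}\beta\right).$$
*With probability $1-O(1/N)$, it inspects only the first $(LN/\beta)^{O(g)}$ table entries. If $Y$ is Gaussian, the same bound holds for its running time.*

A suitable choice of $Y$ matches Lemma 3.2, with no assumption on the spectrum or the rate.

**Theorem 5.2.** *For all $W,H$, all $D>0$ and all $\beta\in(0,1]$, there is a ChainQ encoder with $\ell(\hat W)\le N(\sqrt D+2\beta)^2$ with probability at least $1-e^{-N/(2\kappa)}$. Its expected number of bits per weight is at most*
$$R^*(D)+O\!\left(\Big(\frac1g+\frac1M\Big)\log\frac{g(2+\delta)}\beta+\frac{\log M}M\right).$$

Thus requiring $O(mn)$-time inference costs arbitrarily little in rate and loss.

For unweighted error, formula (2) is exact whenever the weights contain Gaussian noise at least as large as the quantization error. The next statement does not normalize $\|W\|$.

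**Theorem 5.3.** *Let $H=I$, fix $D>0$, and let $M\to\infty$. Every $W$ satisfies*
$$R^*(D)\ge\chi(W)-\tfrac12\log D-o(1).$$
*If $W=W_0+\sigma_0G$ with $W_0$ deterministic, $\|W_0\|^2\le N$ and $D\le\sigma_0^2\le1$, then $R^*(D)=\chi(W)-\frac12\log D+o(1)$ in probability.*

Finally, a Gaussian $Y$ gives an efficient encoder. For $T>0$, the random codebook of Harbuzova et al. (2026), applied to each row, asymptotically achieves
$$\text{loss }\ \operatorname{tr}\big(WH(I+TH)^{-1}W^T\big)\quad\text{at rate}\quad R_{\rm rc}=\tfrac1{2n}\log\det(I+TH).\tag{4}$$
We use the Gaussian channel behind that bound:
$$P=TH(I+TH)^{-1},\qquad v=\frac{\|WP\|^2}{m\operatorname{tr}P},\qquad Y=WP+\sqrt v\,G(I-P)^{1/2}.$$

**Theorem 5.4.** *Fix $T,\kappa,g$ and put $\Gamma=\frac12\log v-\mathbf E\chi(Y)$. A ChainQ encoder, running in polynomial time with probability $1-O(1/N)$, has expected loss equal to that in (4) and expected rate at most*
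$$R_{\rm rc}-\Gamma+O_{T,\kappa}\big((1/g+1/M)\log g\big).$$
*Always $\liminf_{M\to\infty}\Gamma\ge0$. Suppose also that $H=I$, $r/M\to\gamma>0$, and the $s_i$ are bounded with a limiting law other than Marchenko–Pastur. Then $\liminf\Gamma>0$.*

For $H=I$, (4) is Shannon's Gaussian curve $R=\frac12\log(1/D)$. For large $g$, the encoder therefore lies strictly below that curve.

## 6 Examples

The table gives the high-rate saving $-\chi(\mu)$ for square layers, with each spectrum rescaled to second moment one.

| Singular value distribution | Bits saved per weight |
|---|---|
| Marchenko–Pastur | $0$ |
| Exponential | $\frac12+(\gamma_{\rm E}-\frac34)\log e\approx0.251$ |
| Uniform on $[1-w,1+w]$, $w$ small | $\frac12\log\frac e{4w}+O(w^2)$ |

Here $\gamma_{\rm E}$ is Euler's constant. For the second row, $|x-y|$ is exponential and $x+y$ is Gamma of shape two. For the third, $\mathbf E\ln|x-y|=\ln(2w)-\frac32$.

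For comparison, the granular gain of $E_8$ over the integer grid is $0.109$ bit, and no lattice gains more than $0.255$ bit. The spectral saving is in addition to these gains.

## 7 Conclusion

After incoherence processing, the high-rate cost of a layer is determined by the determinant of its Hessian and the free entropy of its weights. Householder chains attain this cost with linear-time inference, and they remain an optimal format at every rate.

Two gaps remain. We have no polynomial-time encoder attaining $R^*$ at low rates. We also ran no experiments: the table bounds are far larger than a GPU cache, and Algorithm 2 has $2r-1$ sequential stages. The high-rate saving available on a given checkpoint can be computed from one SVD per layer.

## A Orbit Volumes and the Lower Bound

Call a set or function *invariant* if it depends only on singular values. We often use that a ball of radius $\rho\sqrt d$ in $\mathbb R^d$ has volume at most $(2\pi e\rho^2)^{d/2}$.

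**Lemma A.1.** *Corresponding gaps $u,u'$ of $Y,Y'$ satisfy*
$$\frac1N\sum|u-u'|\le\sqrt{2/N}\,\|\sigma(Y)-\sigma(Y')\|\le\sqrt{2/N}\,\|Y-Y'\|.$$

*Proof.* The parallelogram law gives $\sum|u-u'|^2=(M+r-2)\|s-s'\|^2\le2\|\sigma-\sigma'\|^2$. Cauchy–Schwarz gives the first inequality. The second is Mirsky's inequality. ∎

In SVD coordinates with Haar probability measure on $U,V$, Lebesgue measure has density
$$2^{-r}\prod_{k=M-r+1}^M\Omega_k\prod_{k=1}^r\Omega_k\cdot\prod_{i<j}(\sigma_i^2-\sigma_j^2)\prod_i\sigma_i^{M-r}$$
on $\sigma_1>\dots>\sigma_r>0$ (see Edelman & Rao, 2005). Here $\Omega_k$ is the area of the unit sphere in $\mathbb R^k$.

Stirling's formula gives $\log\Omega_k=\frac k2\log\frac{2\pi e}k+O(\log(k+1))$. The indices $k$ above are $N_1,\dots,N_{2r-1}$ and $r$. Substituting $\sigma=\sqrt M\,s$ contributes $M^{N/2}$, so
$$dY=(2\pi e)^{N/2}\,2^{N\chi(Y)+O(r\log M)}\,ds\,dU\,dV.\tag{5}$$

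**Lemma A.2.** *For every matrix $A$ and $\eta\in(0,1]$ there is an invariant set $S$, on which $\|\sigma(Y)-\sigma(A)\|\le2\eta\sqrt N$, such that*
$$\frac1N\log\operatorname{vol}S\ge\tfrac12\log(2\pi e)+\chi_{\eta^2}(A)-O\Big(\eta+\frac{\log(M/\eta)}M\Big).$$

*Proof.* Let $S$ consist of the matrices with normalized singular values
$$s_i'=s_i(A)+\eta\,(r-i+1+\xi_i)/r,\qquad \xi\in[0,\tfrac12]^r.$$
Each shift is at most $2\eta$, which gives the distance bound.

Each gap satisfies $u'\ge u+\eta l/(2r)$, where $l=j-i$ for $s_i\pm s_j$ and $l=r-i+1$ for $s_i$. Hence
$$\log u'\ge\log\max(u,\eta^2)-\log^+(2r\eta/l).$$
Each value of $l$ occurs at most $2M$ times, and $\sum_{l\ge1}\log^+(x/l)\le x\log e$. Therefore $\chi\ge\chi_{\eta^2}(A)-4\eta\log e$ on $S$. Integrate (5) over the box of values $s'$, whose volume is $(\eta/2r)^r$. ∎

**Proof of Theorem 3.4.** Take $A$ with $p(A)>0$. Then $\|\sigma(A)-\sigma(W)\|\le\delta\sqrt N$. Apply Lemma A.2 to $A$ with $\eta=\delta^2/\sqrt\kappa$.

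A uniform point of $S$ can be written $U\operatorname{diag}(\sigma')V^T$ with $\sigma'$ independent of $U,V$. With probability $p(A)$, the matrix $U\operatorname{diag}(\sigma(A))V^T$ has loss at most $ND$. On that event, the uniform point satisfies
$$\sqrt\ell\le\sqrt{ND}+2\eta\sqrt{N\lambda_{\max}(H)}\le(1+2\delta)\sqrt{ND}.$$
Comparing with the volume of this ellipsoid gives
$$p(A)\operatorname{vol}S\le\big(2\pi eD(1+2\delta)^2\big)^{N/2}\det(H)^{-m/2}.$$
With $\theta=\eta^2\le\tau$, we obtain
$$-\frac1N\log p(A)\ge\tfrac12\log\frac{\det(H)^{1/n}}D+\chi_\theta(A)-O\Big(\delta+\frac{\log(M\kappa/\delta)}M\Big).\tag{6}$$

It remains to pass from $A$ to $W$. Corresponding gaps $u$ of $W$ and $u'$ of $A$ satisfy
$$\log\max(u,\tau)-\log\max(u',\theta)\le\Big(\mathbf 1_{u<\tau}+\frac{2|u-u'|}\tau\Big)\log\frac{e\tau}\theta .$$
There are three cases.

- If $u<\tau$, the left side is at most $\log(\tau/\theta)$.
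- If $u\ge\tau$ and $u'\ge\tau/2$, use the Lipschitz constant of $\log$ on $[\tau/2,\infty)$.
- Otherwise $|u-u'|\ge u/2$, and the left side is at most $\log(u/\theta)\le(u/\tau)\log(e\tau/\theta)$.

Summing and using Lemma A.1 gives
$$\chi_\theta(A)\ge\chi_\tau(W)-O\big((\omega_\tau(W)+\delta/\tau)\log(\kappa/\delta)\big).$$
Substitute this in (6). ∎

## B ChainLDLQ

### B.1 The Chain

**Proof of Lemma 4.1.** (a) The map $Y_k\mapsto(y_k,Y_{k+1})$ keeps the first column. For each fixed first column, it is a linear isometry on the other entries. It is therefore a norm-preserving bijection, and it preserves measure by Fubini's theorem.

By induction, the entries of $Y_k$ are orthonormal coordinates on the affine space of matrices with given $y_1,\dots,y_{k-1}$. Fixing some blocks of $y_k$ fixes some of these coordinates. All claims follow.

(b) Put $a_i=\|y_{2i-1}\|$ and $b_i=\|y_{2i}\|$. Two steps of (3) give
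$$Q(y_1)\,Y_1\begin{pmatrix}1&0\\0&Q(y_2)\end{pmatrix}=\begin{pmatrix}a_1&b_1e_1^T\\0&Y_3\end{pmatrix}.$$
Later right reflections leave the first column of $Y_3$ alone. Iterating, $Y$ has the singular values of the $r\times r$ bidiagonal matrix $J$ with diagonal $a_i$ and superdiagonal $b_i$.

The matrix $Z=J^TJ$ is tridiagonal with off-diagonal entries $a_ib_i$. So $[e_1,Ze_1,\dots,Z^{r-1}e_1]$ is triangular, with determinant $\prod_{i<r}(a_ib_i)^{r-i}$. In an orthonormal eigenbasis of $Z$, it is a Vandermonde matrix in the $\sigma_i^2$, with rows scaled by the coordinates of $e_1$. These coordinates have modulus at most one. Since also $\prod a_i=\prod\sigma_i$,
$$\prod_k\|y_k\|^{N_k}=\prod_{i<r}(a_ib_i)^{r-i}\prod_ia_i^{M-r+1}\le\prod_{i<j}(\sigma_i^2-\sigma_j^2)\prod_i\sigma_i^{M-r+1}.$$
The right side is $M^{N/2}\prod_is_i$ times the product of the gaps. By the AM–GM inequality, $\prod_i s_i\le(\|Y\|^2/N)^{r/2}$. Thus
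$$\frac1N\sum_kN_k\log\frac{\|y_k\|}{\sqrt{N_k}}\le\chi(Y)+\frac1{2M}\log\frac{\|Y\|^2}N.\tag{7}$$

Let $Y^\theta$ be any matrix with chain norms $\|y_k\|+\theta\sqrt{N_k}$. Its bidiagonal form is at distance $\theta\sqrt N$ from $J$, which bounds the change in singular values. By Jensen's inequality and Cauchy–Schwarz, the blocks of $y_k$ contribute at most $N_k\log(\|y_k\|/\sqrt{N_k}+\theta)$ to the sum in (b). Apply (7) to $Y^\theta$. ∎

### B.2 The Table

Let $\mathbb B$ be the unit ball. We store a positive integer $i$ with the Elias prefix code, using $\log i+2\log(1+\log i)+O(1)$ bits.

**Lemma B.1.** *Let $v_0=((g^2+1)\sqrt\kappa)^{-g}$. For each $d\le g$ there is a list of $(g\kappa)^{O(g)}$ points in $\mathbb B\subset\mathbb R^d$ with the following property. Every ellipsoid in $\mathbb B$ of relative volume $v\ge v_0$ contains a point whose index is $O(g^2v^{-1}\log(2/v))$.*

*Proof.* Ellipsoids are sublevel sets of quadratic polynomials, so they have VC dimension $O(d^2)$. By the $\varepsilon$-net theorem (Blumer et al., 1989), some set of $O(d^2j2^j)$ points meets every ellipsoid of relative volume at least $2^{-j}$. Concatenate these sets for $j=1,\dots,\lceil\log(1/v_0)\rceil$. ∎

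**Lemma B.2.** *Let $x\in\mathbb R^d$ with $d\le g$, and let the symmetric matrix $K$ have spectrum in $[\lambda_{\min}(H),\lambda_{\max}(H)]$. A point $z$ with $(z-x)^TK(z-x)\le dD$ can be stored in at most*
$$d\log\Big(\frac{\|z\|}{\sqrt d}+2\delta\Big)+\tfrac12\log\det\frac KD+O\big(\log(g\kappa)+\log(2+\|z\|/\delta)\big)$$
*bits. It is a sum of at most $1+\log\big(3+2\|z\|/(\delta\sqrt d)\big)/\log g$ scaled table entries. The decoder does not need $K$.*

*Proof.* Put $a=\delta\sqrt d$. The acceptable points form an ellipsoid centered at $x$, with semi-axes in $[a/\sqrt\kappa,a]$.

Store the least $j\ge0$ for which $\rho=a((1+1/g)^j-1)$ is at least $\|x\|$. Let $\rho_k=\rho g^{-k}$, and let $S\ge0$ be the least integer with $\rho_S\le g^2a$.

Start with residual $x$. At stage $k<S$ the residual has norm at most $\rho_k$. The ball of radius $\rho_{k+1}$ around it lies in $(1+1/g)\rho_k\mathbb B$ and has relative volume $(g+1)^{-d}$. Use Lemma B.1 to pick a scaled table point in this ball, and subtract it from the residual.

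At stage $S$, the translate of the target ellipsoid centered at the residual lies in $(\rho_S+a)\mathbb B$, with relative volume at least $v_0$. Pick a scaled table point in it. Let $z$ be the sum of the chosen points.

The sum of $\log(1/v)$ over the stages is
$$Sd\log(g+1)+d\log\frac{\rho_S+a}{\sqrt d}+\tfrac12\log\det\frac KD .$$
If $S>0$ then $\rho_S>ga$, so $\rho_S+a\le(1+1/g)\rho g^{-S}$. In all cases, the first two terms total at most $d\log((\rho+a)/\sqrt d)+(S+1)\log e$. Also $\|x\|\le\|z\|+a$, so
$$\rho+a\le(1+1/g)(\|z\|+2a).$$

Beyond $\log(1/v)$, each of the first $S$ indices costs $O(\log g)$ bits, and the last costs $O(\log(g\kappa))$. Finally, $S\log g\le\log(1+\rho/a)$ and $j\le g\log(1+\rho/a)$. These bounds give both claims. ∎

### B.3 Proof of Theorem 4.2

*Loss.* On $\mathbb R^{m\times n}$, the quadratic part of $\ell$ has determinant $\det(H)^m$ and the same extreme eigenvalues as $H$. Let $\mathbf H_b$ be its restriction to the directions of $\mathcal A_b$, and let $\ell_b=\min_{\mathcal A_b}\ell$. Minimizing over the coordinates other than $z_b$ gives
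$$\ell_{b+1}=\ell_b+(z_b-x_b)^TK_b(z_b-x_b),$$
where $K_b$ is a Schur complement of $\mathbf H_b$. Its spectrum lies in $[\lambda_{\min}(H),\lambda_{\max}(H)]$, so Lemma B.2 applies. Since $\ell_1=0$ and $\mathcal A_{B+1}=\{\hat W\}$, we have $\ell(\hat W)\le\sum_bd_bD=ND$.

*Rate.* The Schur determinant formula gives $\det K_b=\det\mathbf H_b/\det\mathbf H_{b+1}$. These determinants do not depend on the choice of orthonormal coordinates. Hence $\prod_b\det K_b=\det(H)^m$, although the coordinates were chosen adaptively.

Sum Lemma B.2 over the blocks. The determinant terms contribute $\frac N2\log(\det(H)^{1/n}/D)$.

For the norm terms, apply Lemma 4.1(b) to $\hat W$ with $\theta=2\delta$. The singular values of $Y^\theta$ are within $3\delta\sqrt N$ of those of $W$, and $\|Y^\theta\|\le4\sqrt N$. By Lemma A.1,
$$\chi(Y^\theta)\le\chi_\tau(Y^\theta)\le\chi_\tau(W)+O(\delta/\tau).$$

For the error terms, $\sum_b\|z_b\|^2=\|\hat W\|^2\le4N$ and $B\ge N/g$. The average of $\|z_b\|$ is therefore at most $2\sqrt g$. By Jensen's inequality, the error terms total $O(B\log(g\kappa/\delta))$. This proves the rate bound.

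*Time.* Jensen's inequality with weights $d_b/N$, applied to the number of table entries in Lemma B.2, gives the decoding time. It also bounds the number of table searches made by the encoder.

As a function of $Y_k$, the loss is a constant plus either $\operatorname{tr}(EPE^T)$ or $\operatorname{tr}(E^TPE)$, alternately in $k$. Here $E=Y_k-X_k$ for a current target $X_k$, and $P\succ0$ has order at most $n$.

- In the first case the rows decouple, and $K_b=I/(P^{-1})_{11}$. Fixing $y_k$ changes the target by a rank-one matrix and deletes a row and column of $P$.
- In the second case the columns decouple, and $y_k$ is rounded by block LDL feedback with Hessian $P$. Then $P$ is replaced by $Q(y_k)PQ(y_k)$.

In both cases the target is then reflected and transposed. Standard QR updating maintains a triangular factor of $P$ in $O(n^2)$ operations. Each of the $2r-1$ steps thus costs $O(mn+n^2)$, after an initial $O(n^3)$ factorization. ∎

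**Proof of Corollary 4.3.** The empirical law of the gaps converges weakly, with bounded second moments, and $c_{m,n}\to c_\gamma$ by Riemann sums. For fixed $\tau$, $\chi_\tau(W)$ therefore converges to the corresponding truncated integral. That integral decreases to $\chi(\mu)$ as $\tau\to0$.

Since $\chi(\mu)>-\infty$, the function $\log(1/u)$ is integrable near zero under the limiting gap law. Hence $\log(1/\tau)\limsup_M\omega_\tau(W)\to0$. Apply Theorems 3.4 and 4.2 with $\tau=\sqrt\delta$. The bound in Theorem 4.2 is the same for every rotation, so by Lemma 3.2 it also bounds $R^*(D)$, up to $O(1/N)$. Lemma 3.2 with $k=\sqrt N$ gives the lower bound for ChainLDLQ. ∎

## C Low Bitrates

We use the following result of Li & El Gamal (2018). Let $Z_1,Z_2,\dots$ be independent samples from $\pi$, and let $T_1<T_2<\cdots$ be an independent unit-rate Poisson process. For a law $q\ll\pi$, let $I$ minimize $T_i/\frac{dq}{d\pi}(Z_i)$. Then
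$$Z_I\sim q,\qquad\mathbf E\log I\le\mathrm{KL}(q\|\pi)+2 .$$
Given an upper bound $\Lambda$ on $dq/d\pi$, the search stops after at most $\Lambda+1$ samples in expectation (Maddison, 2016). The ratio and its bound are needed only up to a common factor.

**Proof of Theorem 5.1.** Let $q_b$ be the conditional density of the block $z_b$ of $Y$, given the earlier blocks. By Lemma 4.1(a), conditioning on those blocks restricts a density to $\mathcal A_b$. If we also condition on $X$, then $z_b$ is Gaussian with covariance $\beta^2I$. So $q_b$ is a mixture of such Gaussians, and
$$q_b\le(2\pi\beta^2)^{-d_b/2},\qquad h(z_b\mid z_{<b})\ge\tfrac{d_b}2\log(2\pi e\beta^2).\tag{8}$$

*Encoder.* For $j\in\mathbb Z$ put $\rho_j=\sqrt{d_b}(1+1/g)^j$, and call $\{\rho_{j-1}<\|z\|\le\rho_j\}$ shell $j$. Draw a shell $j_b$ with its probability under $q_b$, and store $j_b$. Then sample from $q_b$ conditioned on that shell, using the candidates $\rho_{j_b}t_{b,i}$, and store the index $I_b$. By induction, the output has the law of $Y$.

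*Shell indices.* Put $\lambda=\log(gL/\beta)$. We have $|j_b|\le1+g\,\big|\log(\|z_b\|/\sqrt{d_b})\big|$. The negative part of this logarithm has mean $O(\lambda)$, because one coordinate of $z_b$ has density at most $1/\beta$. The positive part has mean $O(\lambda)$ on average over $b$, by Jensen's inequality and the second moment bound.

So $\mathbf E|j_b|$ averages $O(g\lambda)$ over the blocks. The Elias code therefore stores all the $j_b$ in $O(B\lambda)$ expected bits. The same quantity bounds the sum of their entropies $\operatorname{Ent}(j_b)$.

*Table indices.* The divergence $\mathrm{KL}_b$ at block $b$ satisfies
$$\begin{aligned}\mathbf E\,\mathrm{KL}_b&=\mathbf E\log\operatorname{vol}(\rho_{j_b}\mathbb B)-h(z_b\mid z_{<b},j_b)\\&\le\tfrac{d_b}2\log(2\pi e)+d_b\,\mathbf E\log\frac{\|z_b\|}{\sqrt{d_b}}+\log e-h(z_b\mid z_{<b})+\operatorname{Ent}(j_b).\end{aligned}$$
By (8), this averages $O(g\lambda)$ over the blocks. The Elias overhead for the $I_b$ is then $O(B\lambda)$, by Jensen's inequality.

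The chain preserves measure, so $\sum_bh(z_b\mid z_{<b})=h(Y)$. Summing and applying Lemma 4.1(b) with $\theta=0$ proves the rate bound.

*Search.* With probability at least $1-1/N$ we have $\|Y\|\le LN$, and then all chosen shells have $\rho_j\le2LN$. For a shell of conditional probability $w_j$, (8) bounds the density ratio by
$$\Lambda_j=\operatorname{vol}(\rho_j\mathbb B)\,(2\pi\beta^2)^{-d_b/2}/w_j .$$
Over these shells, $\sum_jw_j\Lambda_j$ is at most a geometric sum of size $(LN/\beta)^{O(g)}$. Markov's inequality bounds the number of entries inspected. If $Y$ is Gaussian, each $q_b$ is an explicit Gaussian obtained from a Schur complement, which gives the time bound. ∎

**Proof of Theorem 5.2.** Choose $A$ with $p(A)\ge2^{-NR^*-1}$. Then $\|A\|\le(1+\delta)\sqrt N$. Let $X_0=U^TAV$, and let $X$ have the law of $X_0$ conditioned on $\ell(X_0)\le ND$. Apply Theorem 5.1 to $Y=X+\beta G$ with $L=2+\delta$.

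We have $\sqrt{\ell(Y)}\le\sqrt{ND}+\beta\|GH^{1/2}\|$. The last norm has mean at most $\sqrt N$ and is $\sqrt\kappa$-Lipschitz in $G$. Gaussian concentration gives the loss bound.

Let $q$ and $q_0$ be the densities of $Y$ and $X_0+\beta G$. Then $q\le q_0/p(A)$, and $q_0$ is invariant. Fix a value of $Y$ and apply Lemma A.2 to it with
$$\eta=\frac{\beta^2}{2N(1+\|Y\|+\|A\|)}.$$
Moving $Y$ by at most $2\eta\sqrt N$ changes $\|Y-X_0\|^2/(2\beta^2)$ by at most one. Together with invariance, this gives $q_0\ge q_0(Y)/e$ on $S$. Hence $q_0(Y)\le e/\operatorname{vol}S$. Since $\chi_{\eta^2}\ge\chi$,
$$N\chi(Y)+\tfrac N2\log(2\pi e)+\log q(Y)\le NR^*+O\big(r\log(M/\eta)\big).$$
Take expectations, using $\mathbf E\log(M/\eta)=O(\log(ML/\beta))$, and substitute in Theorem 5.1. ∎

**Proof of Theorem 5.3.** For $H=I$ we have $p(A)=\mathbf P[\|UWV^T-A\|^2\le ND]$. Apply Lemma A.2 to $W$ with $\eta=1/M$. As in the proof of Theorem 3.4,
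$$p(A)\operatorname{vol}S\le\big(2\pi e(\sqrt D+2\eta)^2\big)^{N/2}.$$
This proves the lower bound.

For the upper bound, put $\varepsilon=N^{-1/4}$ and $D'=D/(1+\varepsilon)$. Since $D'\le\sigma_0^2$, we can write $W=X+\sqrt{D'}G'$ with $G'$ standard Gaussian and independent of $X$. The event
$$\mathcal E=\Big\{\big|\|G'\|^2/N-1\big|\le\varepsilon,\ \ \|W\|\le3\sqrt N\Big\}$$
has probability tending to one. Given $X$, the density of $W$ restricted to $\mathcal E$ is at most
$$\Lambda\,\mathbf 1\{\|W-X\|^2\le ND\},\qquad\Lambda=(2\pi eD)^{-N/2}\,2^{O(\varepsilon N)}.$$

Let $\psi(Y)=\mathbf P_{U,V}[\|Y-UXV^T\|^2\le ND]$. The function $2^{-N\chi}/\psi$ is invariant. When integrating it, we may therefore average the indicator above over rotations of $X$, which replaces that indicator by $\psi$. By (5),
$$\mathbf E\Big[\frac{2^{-N\chi(W)}}{\psi(W)}\mathbf 1_{\mathcal E}\,\Big|\,X\Big]\le\Lambda\int_{\|Y\|\le3\sqrt N}2^{-N\chi(Y)}\,dY\le D^{-N/2}\,2^{O(\varepsilon N+r\log M)},$$
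since $s\in[0,3\sqrt r]^r$ on the domain of integration. By Markov's inequality, with probability tending to one,
$$R^*(D)\le-\tfrac1N\log\psi(W)\le\chi(W)-\tfrac12\log D+o(1).\qquad∎$$

**Proof of Theorem 5.4.** The eigenvalues of $P$ are bounded away from zero and one in terms of $T$ and $\kappa$. So $v$ is bounded above and below, and Theorem 5.1 applies with $\beta,L$ depending only on $T,\kappa$. Direct calculation gives
$$\mathbf E\|Y\|^2=vN,\qquad h(Y)/N=\tfrac12\log(2\pi ev)-R_{\rm rc},$$
which proves the rate bound. Since $(I-P)H=P/T$,
$$\mathbf E\,\ell(Y)=\frac{\operatorname{tr}(W(I-P)PW^T)+mv\operatorname{tr}P}T=\frac{\operatorname{tr}(WPW^T)}T .$$
This is the loss in (4).

Apply Lemma A.2 to $Y$ with $\eta=1/M$. The set $S$ lies in a ball of radius $\|Y\|+2\sqrt N/M$, so
$$\chi(Y)\le\log\big(\|Y\|/\sqrt N+2/M\big)+O\big((\log M)/M\big).$$
Jensen's inequality gives $\liminf\Gamma\ge0$.

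Finally, let $H=I$ and $D=1/(1+T)$. Then $Y=\sqrt v\,Y'$ with $Y'=\sqrt{1-D}\,W+\sqrt D\,G$, and $\Gamma=-\mathbf E\chi(Y')+o(1)$.

By Benaych-Georges (2009b), the normalized singular value law of $Y'$ converges in probability to a law $\nu$ whose rectangular free cumulants are the sums of those of the two terms. The Marchenko–Pastur law is characterized by the vanishing of all these cumulants beyond order two. One such cumulant is nonzero for $W$, and hence for $\nu$. So $\nu$ has second moment one and is not Marchenko–Pastur, which gives $\chi(\nu)<0$.

For each $\tau>0$, bounded second moments imply that $\mathbf E\chi_\tau(Y')$ converges to the truncated integral for $\nu$. Letting $\tau\to0$ gives $\limsup\mathbf E\chi(Y')\le\chi(\nu)<0$. ∎
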